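# Deterministic Factor-Three Algorithms for the Minimal Indices of Mixed Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The coefficients of a mixed polynomial matrix are rational constants and independent parameters, each parameter occurring once. The minimal (Kronecker) indices of such matrices include the controllability indices of linear systems. Matroid methods have determined the sum of these indices, but not their individual values. We place every index in an interval $[\tau,3\tau]$, deterministically and in time polynomial in the size and degree of the matrix. If the constants are dimensionally consistent, the only subroutine is linear matroid intersection; in general it is noncommutative rank. A second deterministic polynomial algorithm chooses integer values for the parameters that preserve every index to within a factor of three. As a consequence of the analysis, letting the parameters of a dimensionally consistent system vary with time shortens the time needed to control it by less than a factor of three. For general mixed matrices the constant three in our comparison theorem is best possible, and any ratio below two would give a deterministic identity test for determinants in which each variable occurs twice.

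## 1. Introduction.

The equations of a physical system contain exact constants, which express connections and conservation laws, and parameters such as masses and resistances. Treating the parameters as independent indeterminates gives a *mixed matrix* [M]. Gabow and Xu [GX] applied their linear matroid intersection algorithms to these matrices, to compute rank, test controllability and count degrees of freedom. Later work has made intersection faster [Har, Ham]. This paper concerns a basic quantity that the approach has not reached: the number of steps needed to control a system.

This number, the controllability index, is the largest *minimal index* of a matrix pencil. The minimal indices of a polynomial matrix are the degrees in a polynomial basis of its kernel having least total degree. For a pencil they give the sizes of the singular blocks of the Kronecker canonical form. They are determined by the ranks of certain block Toeplitz matrices. However a parameter is repeated in these matrices once for each time step, so the matrices are not mixed and matroid intersection does not apply to them.

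Iwata and Takamatsu [IT11] found the nilpotent part of the Kronecker form of a mixed pencil by matroid methods. For the singular part, Iwata and Shimizu [IS] found the *sum* of the minimal indices when there are no constants. This was extended in [IT15] to dimensionally consistent constants (defined below). Poljak [P] studied systems whose parameters may change at every step. Their reachable dimension is given by disjoint paths in a graph, and it can exceed the dimension for fixed parameters. Zhang et al. [Z] refute a proposed graph formula for the controllability index and leave its computation open. Random substitution finds all the indices with high probability. We know of no published deterministic polynomial algorithm that estimates them to a constant factor, even when there are no constants.

Our results are as follows. Let $\kappa_1\le\dots\le\kappa_q$ be the minimal indices of a mixed polynomial matrix with rational constants. "Polynomial time" means polynomial in the dimensions, the degree and the length of the constants.

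* Integers $\tau_i$ with $\tau_i\le\kappa_i\le 3\tau_i$ can be found in deterministic polynomial time, and so can the exact sum of the $\kappa_i$ (Theorem 3.1). Linear matroid intersection suffices for dimensionally consistent matrices. Other matrices use noncommutative rank.
* Integer values for the parameters can be found in deterministic polynomial time so that the resulting matrix has the same rank, and its $i^{th}$ index lies between $\kappa_i/3$ and $3\kappa_i$ (Theorem 4.1).
* Suppose a dimensionally consistent system can be controlled in $\lambda\ge2$ steps when its parameters vary with time. Then it can be controlled in $3\lambda-3$ steps with generic fixed parameters (Corollary 5.1). This covers every system specified by a pattern of zeros and free entries, so the disjoint-path bound is always correct to within a factor of three.

All three results come from Lemma 2.2. It shows that a bilinear identity between short polynomials and long sequences, summed over the parameters, must hold for each parameter separately. This turns kernel vectors of low degree into a certificate that does not depend on the parameters.

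The certificates are the shrunk subspaces familiar from Edmonds' problem [L, FR]. The idea that a gap between generic degrees forces an invariant substructure goes back to the Grauert–Mülich theorem on vector bundles [OSS]. Section 4 uses local search in the manner of Geelen [G] and of Bläser, Jindal and Pandey [BJP]. The multiplicative estimates of rank in [FR, BJP] do not suffice for our purpose, since the indices depend on nullities that can be tiny compared to the rank.

We do not determine the best possible ratio. Section 5 shows that three is optimal in our comparison theorem, and gives an identity testing barrier at two. Closing this gap is left open.

The rest of this section fixes notation and reviews the required background. Section 2 proves the comparison theorem. Section 3 gives the estimation algorithm and Section 4 the algorithm that chooses parameter values. Section 5 discusses limits and applications.

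We write $[i..j]$ for the set of integers from $i$ to $j$. A *mixed polynomial matrix* is an $m\times n$ matrix

$$P(z;x)=C(z)+\sum_{e\in E}x_e\,z^{\delta(e)}\,U_{i(e)j(e)} .$$

Here $C$ has entries in $\mathbf Q[z]$, the $U_{ij}$ are matrix units, the triples $(i(e),j(e),\delta(e))$ are distinct, and the *parameters* $x_e$ are indeterminates. Let $d\ge1$ bound the degree in $z$. Put $K=\mathbf Q(x)$ and $L=dn$.

$P$ is *dimensionally consistent* if there are integers $r_i,c_j$ such that each nonzero entry $C_{ij}$ is a rational multiple of $z^{r_i-c_j}$. This is Murota's condition, which reflects the consistency of physical units [M]. It holds trivially if $C=0$.

The symbols $y_e$ denote a second set of indeterminates. For $J\subseteq E$, $x^J$ is the vector $x$ with $x_e$ replaced by $y_e$ for each $e\in J$. For a numerical point $a$ we define $a^J$ in the same way.

The *coefficient span* of a set of vectors with entries in $\mathbf Q[x]$ is the rational span of the coefficient vectors of all monomials in $x$. It is the smallest rational subspace whose extension to $K$ contains the set. Hence it depends only on the span of the set over $K$. The same definition applies to polynomials in $y$.

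### 1.1. Expanded Matrices and Their Relaxations.

We use the following theorem [F], valid over any coefficient field. The kernel of a polynomial matrix $P$ has a basis of polynomial vectors $G_1,\dots,G_q$, where $q=n-\operatorname{rank}P$, with degrees $\kappa_1\le\dots\le\kappa_q$ and the following property. Every polynomial kernel vector is $\sum h_iG_i$ for unique polynomials $h_i$, and its degree is $\max(\deg h_i+\kappa_i)$.

The $\kappa_i$ are the *(column) minimal indices*. Row indices are defined by transposing. For a mixed matrix the coefficient field is $K$. Cramer's rule gives a kernel basis of degree at most $L$, so $\kappa_i\le L$. Let $\nu(t)$ be the number of indices that are at most $t$.

Let $V_k$ be the space of polynomials in $z$ of degree less than $k$. The *expanded matrix* $T_k$ represents the map $u\mapsto Pu$ from $V_k^n$ to $V_{k+d}^m$, in the monomial bases. Its nullity is

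$$f(k)=\sum_{\kappa_i\le k}(k-\kappa_i).\tag{1}$$

A *port matrix* is a matrix presented in the form

$$S(x)=S_0+\sum_e x_e\,\alpha_e\beta_e,$$

where $S_0,\alpha_e,\beta_e$ are rational matrices. $T_k$ is a port matrix: $\beta_e$ extracts the component $u_{j(e)}\in V_k$, and $\alpha_e$ multiplies it by $z^{\delta(e)}$ and places it in row $i(e)$. The transpose of a port matrix is also a port matrix.

We use two relaxations of the nullity of $S$.

The *diagonal nullity* is the nullity of $S_0+\sum\alpha_eD_e\beta_e$, where the $D_e$ are diagonal matrices of distinct new indeterminates. For $T_k$ this gives every occurrence of a parameter its own variable. The result is a mixed matrix, so its rank is found by linear matroid intersection [GX, Corollary 5.2(a)].

The *free nullity* is the minimum, over all $h\ge1$ and all rational $h\times h$ matrices $X_e$, of

$$\frac1h\operatorname{nullity}\Big(S_0\otimes I_h+\sum_e\alpha_e\beta_e\otimes X_e\Big).$$

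It equals the number of columns minus the noncommutative rank. It can be computed in deterministic polynomial time [GGOW, IQS].

Each relaxed nullity is at most the nullity of $S(x)$ over $K$, and hence at most that of $S(a)$ for any numerical point $a$. The corresponding relaxed ranks are unchanged by transposition.

A *certificate* for $S$ consists of a rational space $\Omega$ of tuples $(w,(v_e)_{e\in E})$ and rational spaces $Y_e$, such that every tuple of $\Omega$ satisfies

$$S_0w+\sum_e\alpha_ev_e=0,\qquad \beta_ew\in Y_e,\qquad v_e\in Y_e .$$

Its *value* is $\dim\Omega-\sum_e\dim Y_e$.

**Lemma 1.1.** The free nullity of $S$ is at least the value of any certificate. So is the diagonal nullity, if each $Y_e$ is spanned by unit vectors.

**Proof.** Map $\Omega\otimes\mathbf Q^h$ to $\bigoplus_e Y_e\otimes\mathbf Q^h$ by $(w,v)\mapsto(v_e-(\beta_e\otimes X_e)w)_e$. The kernel has dimension at least $h$ times the value. A tuple in the kernel is determined by $w$, and $w$ is a null vector of $S_0\otimes I_h+\sum\alpha_e\beta_e\otimes X_e$.

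For the second claim use the map $(w,v)\mapsto(v_e-D_e\beta_ew)_e$ over the field of the new indeterminates. Its values lie in the extension of $\bigoplus Y_e$, since a diagonal matrix preserves a space spanned by unit vectors. ∎

## 2. The Comparison Theorem.

This section bounds the relaxed nullities from below in terms of the true indices. Fix an integer $t\ge0$ and put

$$M=t+1,\qquad N=\max\{3t,1\}.$$

Thus $M\le N$, $2t\le N-1$ and $3t\le N$.

We identify $V_k$ with the binary forms of degree $k-1$, by homogenizing. Let $p$ be a linear functional on the forms of degree $N-1$. For a form $g$ of degree at most $N-1$, let $g\circ p$ be the functional $h\mapsto p(gh)$ on forms of degree $N-1-\deg g$. With the same notation in lower degrees, $h\circ(g\circ p)=(gh)\circ p$. We say $g$ *annihilates* $p$ if $g\circ p=0$. The first lemma is classical.

**Lemma 2.1.** Let $\mu$ be a nonzero annihilator of $p$ of least degree. Then $\mu$ divides every annihilator $g$ with $\deg g+\deg\mu\le N$. This remains true for $g$ over an extension field.

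**Proof.** Annihilation is a linear condition, so extending the field does not change the least degree. Suppose $g\ne0$. Let $c=\gcd(\mu,g)$, and let the coprime forms $\mu/c$ and $g/c$ have degrees $a$ and $b$. Every form of degree at least $a+b-1$ is in the ideal they generate. Since $N-1-\deg c\ge a+b-1$, every multiple of $c$ of degree $N-1$ is in the ideal generated by $\mu$ and $g$. So $c$ annihilates $p$, and $\deg c=\deg\mu$. ∎

The next lemma is the main step.

**Lemma 2.2.** For $e\in E$ let $g_e(x)$ be a form of degree $t$ and $p_e(x)$ a functional on forms of degree $N-1$, both with coefficients in $\mathbf Q[x]$. Suppose that

$$\sum_{e\in J}(y_e-x_e)\;g_e(x)\circ p_e(x^J)=0\qquad\text{for every } J\subseteq E \text{ with } |J|\le2.\tag{2}$$

Then $g_e(x)\circ p_e(y)=0$ for every $e$. The same conclusion holds if (2) is assumed with $g_e(x^J)\circ p_e(x)$ in place of $g_e(x)\circ p_e(x^J)$.

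**Proof.** The two hypotheses are equivalent, by interchanging $x_e$ and $y_e$ for $e\in J$. So assume (2).

Consider any $e$ with $g_e\ne0$. Taking $J=\{e\}$ gives

$$g_e(x)\circ p_e(x^{\{e\}})=0.\tag{3}$$

Setting $y_e=x_e$ shows that $g_e(x)$ annihilates $p_e(x)$. Let $\mu_e(x)$ be the annihilator of $p_e(x)$ of least degree over $K$, scaled so its first nonzero coefficient is one. Its degree is at most $t$. The coordinates of $x^J$ are algebraically independent, so $\mu_e(x^J)$ is the corresponding annihilator of $p_e(x^J)$. By Lemma 2.1 it divides every annihilator of $p_e(x^J)$ of degree at most $2t$.

We show that $\mu_e$ depends on no parameter. We use the following observation. Suppose a form over a rational function field $F(y)$ has first nonzero coefficient one and divides a nonzero form over $F$. Then its coefficients are algebraic over $F$, so they do not involve $y$.

By (3), $\mu_e(x^{\{e\}})$ divides $g_e(x)$, which does not involve $y_e$. Hence

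$$\mu_e\text{ does not depend on }x_e.\tag{4}$$

Now let $e'\ne e$ and $J=\{e,e'\}$. Put $h=\mu_{e'}(x^J)$ if $g_{e'}\neq0$, and $h=1$ otherwise. By (4) applied to $e'$, $h$ does not involve $y_{e'}$. Apply $h$ to equation (2). The term for $e'$ vanishes, leaving

$$(h\,g_e(x))\circ p_e(x^J)=0.$$

The form $h\,g_e(x)$ is nonzero, has degree at most $2t$, and does not involve $y_{e'}$. It is divisible by $\mu_e(x^J)$. The observation shows that $\mu_e$ does not depend on $x_{e'}$.

Thus $\mu_e$ has rational coefficients, so it annihilates $p_e(y)$. Since it divides $g_e(x)$, we get $g_e(x)\circ p_e(y)=0$. ∎

We apply the lemma in two situations, called the *tests* for $t$. Each has a matrix $R$, a port matrix $S$, and rational maps $\sigma_s$, $s\in[0..N-M]$, that send $\ker R$ into $\ker S$.

*Forward test.* $R=T_M$, $S=T_N$, and $\sigma_su=z^su$.

*Backward test.* $R=T_N^{\mathsf T}$ and $S=T_M^{\mathsf T}$. A vector $u$ in the domain of $R$ is a functional on $V_{N+d}^m$, and $\sigma_su$ is the functional $b\mapsto u(z^sb)$ on $V_{M+d}^m$.

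Within a test, $S_0,\alpha_e,\beta_e$ refer to the port form of $S$. Define

$$W=\sum_s\sigma_s(\ker R).$$

The space $W$ is also defined when the parameters are given numerical values.

**Lemma 2.3.** The following hold for a polynomial matrix over any field.

(a) In the forward test, $\dim W=\sum_{\kappa_i\le t}(N-\kappa_i)$.

(b) In the backward test, $W$ has codimension at most $Mn-\sum_{\kappa_i\le N}(M-\kappa_i)$ in the dual of $V_{M+d}^m$.

(c) In the backward test, $W=0$ only if $T_N$ has full row rank.

**Proof.** (a) A basis of $W$ consists of the vectors $z^jG_i$ with $\kappa_i\le t$ and $0\le j<N-\kappa_i$.

(b) Put $\ell=N-M$. The codimension of $W$ is the dimension of

$$Z=\{b\in V_{M+d}^m \mid z^sb\in\operatorname{im}T_N\text{ for all }s\in[0..\ell]\}.$$

For $b\in Z$ choose $u_s\in V_N^n$, depending linearly on $b$, with $Pu_s=z^sb$. Each $u_{s+1}-zu_s$ is a kernel vector of degree at most $N$. Hence

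$$u_\ell-z^\ell u_0=\sum_{\kappa_i\le N}h_iG_i,$$

where the polynomials $h_i$ depend linearly on $b$.

Require the coefficient of $z^j$ in $h_i$ to vanish whenever $N-\kappa_i\le j<\ell$. This imposes $\sum_{M<\kappa_i\le N}(\kappa_i-M)$ linear conditions on $b$. When they hold we can write $h_i=h_i'+z^\ell h_i''$ with $\deg h_i'<N-\kappa_i$. Put $u=u_0+\sum h_i''G_i$. Then $Pu=b$, and $z^\ell u=u_\ell-\sum h_i'G_i$ has degree less than $N$. So $u\in V_M^n$ and $b\in\operatorname{im}T_M$. Therefore

$$\dim Z\le\operatorname{rank}T_M+\sum_{M<\kappa_i\le N}(\kappa_i-M).$$

Substituting $\operatorname{rank}T_M=Mn-f(M)$ and using (1) gives (b).

(c) The spaces $z^sV_{M+d}^m$ together span $V_{N+d}^m$. So a nonzero $u\in\ker T_N^{\mathsf T}$ has $\sigma_su\ne0$ for some $s$. ∎

Next we restate Lemma 2.2 as a spanning property. Fix a test, and let $\mathcal U$ be any finite set of vectors in the domain of $R$ with entries in $\mathbf Q[x]$. Let $Y_e$ be the coefficient span of the vectors $\beta_e\sigma_su$, over all $u\in\mathcal U$ and all $s$. For $|J|\le2$ let $\eta(u,s,J)$ be the tuple whose component $e$ is

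$$(y_e-x_e)\,\beta_e\sigma_su(x^J)\ \text{ if } e\in J,\qquad 0\ \text{ otherwise.}\tag{5}$$

**Lemma 2.4.** Expand all the tuples $\eta(u,s,J)$ as polynomials in $y$. Their coefficients span $\bigoplus_eY_e\otimes K$ over $K$.

**Proof.** The coefficients lie in this space. Let $(\ell_e(x))_e$ be a functional that vanishes on all of them. Extend each $\ell_e$ to the whole target space of $\beta_e$, and clear a common denominator. We must show that $\ell_e$ vanishes on $Y_e$.

Fix $u\in\mathcal U$. In the forward test take $g_e=u_{j(e)}\in V_M$ and $p_e=\ell_e$. In the backward test $\ell_e$ is an element of $V_M$. Take $g_e=\ell_e$, and for $h\in V_N$ let $p_e(h)$ be the value of $u$ on the vector with $z^{\delta(e)}h$ in row $i(e)$ and zeros elsewhere.

In both cases the numbers $\ell_e(\beta_e\sigma_su)$, $s\in[0..N-M]$, are the values of $g_e\circ p_e$ on the monomials. So vanishing on the tuples (5) is one of the two hypotheses of Lemma 2.2. That lemma gives $\ell_e(x)\big(\beta_e\sigma_su(y)\big)=0$ for all $e$ and $s$. Taking coefficients in $y$ completes the proof. ∎

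From now on $f^*(k)$ denotes the free nullity of $T_k$. If $P$ is dimensionally consistent, $f^*$ may instead be taken to be the diagonal nullity throughout.

**Theorem 2.1.** For every mixed polynomial matrix and every $t\ge0$:

(a) $f^*(N)\ge\sum_{\kappa_i\le t}(N-\kappa_i)$.

(b) $f^*(M)\ge\sum_{\kappa_i\le N}(M-\kappa_i)$.

(c) If the relaxed rank of $T_M$ equals its number of rows, then $T_N$ has full row rank.

**Proof.** By Lemma 2.3 it suffices to show that in each test, the relaxed nullity of $S$ is at least $\dim W$. (In the backward test this says that the relaxed rank $Mn-f^*(M)$ is at most the codimension of $W$.)

Let $\mathcal U$ be a finite set of polynomial vectors that spans $\ker R$ over $K$, and define $Y_e$ as above. For $w=\sigma_su$ with $u\in\mathcal U$, put

$$\hat w(x)=\big(w(x),\,(x_e\beta_ew(x))_e\big).$$

Let $\Omega$ be the coefficient span of these tuples. Since $S(x)w(x)=0$, the spaces $\Omega$ and $Y_e$ form a certificate.

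Define $\Phi:\Omega\otimes K\to\bigoplus_eY_e\otimes K$ by

$$\Phi(w,v)=(v_e-x_e\beta_ew)_e .$$

The coefficients in $y$ of $\hat w(x^J)$ belong to $\Omega\otimes K$, and $\Phi$ maps them to the coefficients of $\eta(u,s,J)$. So $\Phi$ is onto, by Lemma 2.4. Thus the value of the certificate is $\dim\ker\Phi$. The kernel contains every $\hat w(x)$, so the value is at least $\dim W$. Lemma 1.1 now gives the theorem for free nullity.

Suppose $P$ is dimensionally consistent. Give $x_e$ the weight $r_{i(e)}-c_{j(e)}-\delta(e)$. The entry of $T_k$ in row $(i,a)$ and column $(j,b)$ is the coefficient of $z^{a-b}$ in $P_{ij}$. It is homogeneous of weight $(r_i-a)-(c_j-b)$.

Splitting into homogeneous parts shows that $\ker T_k$ is spanned by polynomial vectors whose entry $(j,b)$ has weight $\gamma+c_j-b$, where $\gamma$ depends only on the vector. Similarly $\ker T_k^{\mathsf T}$ is spanned by polynomial vectors whose entry $(i,a)$ has weight $\gamma-r_i+a$. Choose $\mathcal U$ from such vectors. Then the coordinates of $\beta_e\sigma_su$ have distinct weights, so no monomial occurs in two of them. Hence $Y_e$ is spanned by unit vectors, and Lemma 1.1 applies to diagonal nullity. ∎

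## 3. Estimation Algorithm.

This section converts Theorem 2.1 into estimates of the individual indices. The relaxed nullities can have a large additive error. The point is that one particular difference of them counts indices with no additive error. Define

$$\varphi(0)=f^*(1),\qquad \varphi(t)=\frac{f^*(3t)-f^*(t+1)}{2t-1}\quad\text{for } t\ge1.$$

**Lemma 3.1.** $\nu(t)\le\varphi(t)\le\nu(3t)$ for all $t\ge0$.

**Proof.** For $t=0$, Theorem 2.1(a) gives $f^*(1)\ge\nu(0)$, while $f^*(1)\le f(1)=\nu(0)$.

For $t\ge1$ we have $N-M=2t-1$. Theorem 2.1, equation (1) and $f\ge f^*$ give

$$f^*(N)\ \ge\ f(M)+(N-M)\,\nu(t)\ \ge\ f^*(M)+(N-M)\,\nu(t),$$

$$f^*(M)\ \ge\ f(N)-(N-M)\,\nu(N)\ \ge\ f^*(N)-(N-M)\,\nu(N).$$

Rearranging gives the two inequalities. ∎

In particular the number of indices is $q=\varphi(L)$. The following routine estimates $\kappa_i$ for a given $i\in[1..q]$. It does not require $\varphi$ to be monotone. Put $\varphi(-1)=0$.

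*Double Step.* Evaluate $\varphi(t)$ for $t=0,1,2,4,\dots$ until $\varphi(t)\ge i$. Let $t_1$ be the last value tried. Let $t_0$ be the preceding value, or $-1$ if there is none.

*Bisect Step.* Halve the interval from $t_0$ to $t_1$, maintaining $\varphi(t_0)<i\le\varphi(t_1)$, until $t_1=t_0+1$. Return $\tau_i=t_1$. ∎

**Theorem 3.1.** For a mixed polynomial matrix, integers $\tau_i$ with $\tau_i\le\kappa_i\le3\tau_i$ can be found in deterministic polynomial time. The sum of the indices can be found exactly in deterministic polynomial time. If the matrix is dimensionally consistent, each estimate uses $O(\log(\kappa_i+2))$ linear matroid intersection problems and the sum uses two.

**Proof.** Since $\nu(\tau_i-1)\le\varphi(\tau_i-1)<i$, we have $\kappa_i\ge\tau_i$. Since $\nu(3\tau_i)\ge\varphi(\tau_i)\ge i$, we have $\kappa_i\le3\tau_i$. The Double Step stops no later than the first $t\ge\kappa_i$. So every value tried is at most $2\kappa_i\le 2L$, and all expanded matrices have polynomial size.

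For the sum, suppose $t\ge1$ and no index lies in $[t+1..3t]$. Then $\varphi(t)=\nu(t)$, and Theorem 2.1(b) gives $f^*(t+1)=f(t+1)$. By (1),

$$\sum_{\kappa_i\le t}\kappa_i=(t+1)\varphi(t)-f^*(t+1).$$

Take $t=L$. ∎

For a dimensionally consistent pencil with at most $n$ rows and columns, the rank algorithm of [GX] solves each problem in the search for $\tau_i$ in $O(((\kappa_i+1)n)^{2.62})$ arithmetic operations. When $C=0$ each problem is a bipartite matching problem.

## 4. Completion Algorithm.

This section finds numerical values for the parameters. Fixing them one at a time with Theorem 3.1 as a guide could lose a factor of three at each step. Instead we exploit the fact that Lemma 2.4 varies only two parameters at once. Here $f^*$ is the free nullity, and we use both tests for every $t\in[0..L]$.

Fix a test and a rational point $b$. For $I\subseteq E$ with $|I|\le3$, define a rational space $H_I(b)$ as follows. For each $J\subseteq I$ with $|J|\le2$, take a basis of $\ker R(b^J)$ with entries in $\mathbf Q[y]$. For each basis vector $u$ and each $s$, form the tuple with component $(y_e-b_e)\beta_e\sigma_su$ for $e\in J$ and zero elsewhere. $H_I(b)$ is the coefficient span of all these tuples. It does not depend on the choice of bases.

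The *score* of $b$ is the pair

$$\Big(\sum_{\rm tests}\operatorname{rank}R(b),\ \ \sum_{\rm tests}\ \sum_{|I|\le3}\dim H_I(b)\Big).$$

Scores are compared lexicographically. Let $\theta$ be the number of tests, and let $\Lambda$ bound the dimensions of their matrices. Put $\Gamma=7\theta\Lambda^2(|E|+1)^3$.

**procedure** *complete.*

Initialize $a$ to the zero vector. Then repeat the following step until it returns.

*Improve Step.* Examine all points of $[0..\Gamma]^E$ that differ from $a$ in at most five coordinates. If one has a larger score, assign it to $a$. Otherwise return $a$. ∎

The procedure runs in polynomial time. There are polynomially many possible scores, and each step examines polynomially many points. A score is computed by linear algebra on matrices in at most two indeterminates, which can be done by evaluation and interpolation.

The analysis uses the fact that a nonzero polynomial of degree at most $\Gamma$ is nonzero at some point with coordinates in $[0..\Gamma]$. Let $a$ be the point returned, and let $W(a)$ be the space $W$ for the numerical matrix $P(z;a)$.

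**Lemma 4.1.** In each test, the free nullity of $S$ is at least $\dim W(a)$.

**Proof.** First we show that in every test

$$\operatorname{rank}R(a^J)=\operatorname{rank}R(a)\qquad\text{for }|J|\le5.\tag{6}$$

Take a largest nonzero minor of $R(a^J)$ in each test. Their product has degree at most $\Gamma$, so it is nonzero at a point examined in the last Improve Step. If (6) failed, that point would have a larger score.

In each test put $r=\operatorname{rank}R(a)$, and choose an $r\times r$ minor $\Delta(x)$ with $\Delta(a)\ne0$. Cramer's rule gives a set $\mathcal U$ of polynomial vectors of degree at most $r$ with the following property. At any point where $R$ has rank $r$ and $\Delta\ne0$, over any extension of $\mathbf Q$, they form a basis of $\ker R$.

For $|I|\le3$ let $\Psi_I(x)$ be the matrix whose columns are the coefficients in $y$ of the tuples $\eta(u,s,J)$ of (5), for $u\in\mathcal U$, all $s$, and $J\subseteq I$ with $|J|\le2$. It has at most $3\Lambda$ nonzero rows, and its entries have degree at most $\Lambda+1$. Let $Y_e^I$ be the coefficient span of the vectors $\beta_e\sigma_su(a^I)$. We claim that

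$$H_I(a)=\bigoplus_{e\in I}Y_e^I.\tag{7}$$

Fix $I$, and let $\mathcal A$ be the affine space of points that agree with $a$ outside $I$. Suppose $b\in\mathcal A$ has $\Delta(b)\ne0$. For any $J\subseteq E$ with $|J|\le2$, the matrix $R(b^J)$ has rank exactly $r$, by (6) applied to $I\cup J$. So $H_{I'}(b)$ is the column space of $\Psi_{I'}(b)$, for every $I'$ with $|I'|\le3$. This includes the case $b=a$.

For every test and every $I'$, choose a largest minor of $\Psi_{I'}$ that is not identically zero on $\mathcal A$. The product of these minors and all the $\Delta$ is nonzero on $\mathcal A$ and has degree at most $\Gamma$. So it is nonzero at some $b\in\mathcal A\cap[0..\Gamma]^E$. The points $a$ and $b$ have the same first score, and $\dim H_{I'}(b)\ge\dim H_{I'}(a)$ in every case. Since the procedure returned $a$, all these inequalities are equalities.

Thus $\dim H_I(a)$ is the generic rank of $\Psi_I$ on $\mathcal A$. Apply Lemma 2.4 with parameter set $I$, the other parameters being fixed at their values in $a$. It shows that this rank is $\sum_{e\in I}\dim Y_e^I$. The left side of (7) is contained in the right, so (7) follows.

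Now we construct a certificate. Let $\Omega$ be the coefficient span of the tuples

$$\big(w,\,((a^J)_e\,\beta_ew)_e\big),\qquad w=\sigma_su(a^J),\quad u\in\mathcal U,\quad |J|\le2 .$$

Put $Y_e=\sum_{I\ni e}Y_e^I$, the sum taken over $|I|\le 3$. Each such $w$ is in $\ker S(a^J)$, and the coefficients of $\beta_ew$ lie in $Y_e^{J\cup\{e\}}$. So these spaces form a certificate.

The map $(w,v)\mapsto(v_e-a_e\beta_ew)_e$ sends $\Omega$ into $\bigoplus Y_e$. Its image contains every $H_I(a)$, so it is onto by (7). Its kernel contains the tuples for $J=\emptyset$, whose first components span $W(a)$. Hence the certificate has value at least $\dim W(a)$. Now apply Lemma 1.1. ∎

**Theorem 4.1.** For a mixed polynomial matrix, a vector $a$ of polynomially bounded integers can be found in deterministic polynomial time so that $P(z;a)$ has the same rank as $P(z;x)$, and its minimal indices $\kappa_i(a)$ satisfy

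$$\kappa_i/3\le\kappa_i(a)\le3\kappa_i .$$

**Proof.** Lemmas 4.1 and 2.3 show that for $t\le L$, all three parts of Theorem 2.1 hold with the indices and the matrix $T_N$ of $P(z;a)$. The function $f^*$ is still that of $P(z;x)$. Also $f^*(k)$ is at most the nullity of $T_k(a)$. So the proof of Lemma 3.1 gives

$$\nu_a(t)\le\varphi(t)\le\nu_a(3t)\qquad\text{for } t\le L,$$

where $\nu_a$ counts the indices of $P(z;a)$. Taking $t=L$ shows that the two matrices have the same number of indices, and hence the same rank. The proof of Theorem 3.1 then places both $\kappa_i(a)$ and $\kappa_i$ in $[\tau_i..3\tau_i]$. ∎

## 5. Limits and Applications.

This section gives two limits on improving the ratio, and then applies the algorithms to dynamic systems. The limits concern general mixed matrices; we do not claim them for dimensionally consistent ones. Both constructions describe a matrix by listing the equations for its kernel.

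The first result shows that $N=3t$ cannot be lowered to $3t-1$ in Theorem 2.1(a).

**Theorem 5.1.** For every $t\ge1$ there is a mixed polynomial matrix with $\kappa_1=t$ for which $T_{3t-1}$ has free nullity zero.

**Proof.** Let $a,b$ be coprime rational forms of degree $t$, regarded as polynomials in $z$. A *gadget* has unknowns $h,h_1,h_2,h_3$, parameters $x,x'$, and equations

$$x\,(ah+bh_1)=ah_2+bh_3,\qquad x'(bh+ah_2)=bh_1+ah_3 .$$

Introduce an unknown equal to each expression in parentheses, so each parameter occurs once. Also introduce unknowns equal to $z^th$ and each $z^th_j$. The matrix will consist of several gadgets that share $h$ and have separate parameters.

Every nonzero solution has degree at least $t$. Taking $(h,h_1,h_2,h_3)=(1,x',x,xx')$ in each gadget gives a solution of degree $t$. So $\kappa_1=t$.

Replace $x,x'$ by $2\times2$ matrices $X,X'$, and consider a solution of degree less than $3t-1$. Then $h$ and the $h_j$ are pairs of forms of degree $2t-2$. Since $a$ and $b$ are coprime, there are pairs $g,g'$ of forms of degree $t-2$ (zero if $t=1$) with

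$$h_2-Xh=bg,\qquad h_3-Xh_1=-ag,\qquad h_1-X'h=ag',\qquad h_3-X'h_2=-bg'.$$

Eliminating the $h_j$ gives

$$(XX'-X'X)\,h=(aI+bX')\,g-(bI+aX)\,g'.$$

The right side is injective in $(g,g')$ when $X=X'=0$, and hence for generic $X,X'$. The commutator is invertible for generic $X,X'$. Fix rational matrices with both properties. Then $h=0$ forces the whole gadget to vanish. Furthermore $h$ lies in a subspace $\Pi$ of dimension $4t-4$, within a space of dimension $4t-2$.

A linear change of variables in $a,b$, together with a simultaneous conjugation of $X,X'$, replaces $\Pi$ by its image under an element of $GL_2(\mathbf Q)\times GL_2(\mathbf Q)$. This group acts irreducibly on pairs of forms of degree $2t-2$. So the images of $\Pi$ have intersection zero, and finitely many of them suffice. Use one gadget for each. The only solution is then zero. ∎

**Theorem 5.2.** Let $H$ be a square matrix of rational numbers and variables, each variable occurring at most $r$ times, $r\ge2$. In time polynomial in $r$ and the size of $H$, one can construct a mixed polynomial matrix with $\kappa_1=r-1$ if $\det H$ is identically zero, and $\kappa_1=r$ otherwise.

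**Proof.** Write $H=H_0+\sum_e\sum_{j=0}^{r-1}x_ea_{ej}b_{ej}^{\mathsf T}$, where $a_{ej},b_{ej}$ are unit vectors or zero. Take unknowns $u,v_{ej},g_e$ and equations

$$H_0u+\sum_{e,j}a_{ej}v_{ej}=0,\qquad g_e=\sum_jz^jb_{ej}^{\mathsf T}u,\qquad \sum_jz^jv_{ej}=x_eg_e .$$

Add unknowns equal to $z^{r-1}u$ and $z^{r-1}v_{ej}$. A nonzero solution has degree at least $r-1$, with equality exactly when $u$ and $v$ do not involve $z$. In that case the equations say that $v_{ej}=x_eb_{ej}^{\mathsf T}u$ and $Hu=0$. Finally take the direct sum with the matrix $(1\ \ {-z^r})$, whose only index is $r$. ∎

Thus a ratio below two in Theorem 3.1 would give a deterministic polynomial identity test for determinants in which each variable occurs at most twice. We know of no such test. Exact computation would test arbitrary symbolic determinants, which would imply new circuit lower bounds [KI].

We close with the applications. A *mixed system* is

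$$\xi(s+1)=A\xi(s)+Bu(s),$$

where each entry of $A$ and $B$ is a rational number or a parameter that occurs once. Call it dimensionally consistent if its pencil $P=(zI-A\ \ {-B})$ is. This is always so when every nonzero entry of $A$ and $B$ is a parameter.

The *controllability index* $\kappa$ is the least $k$ such that, for generic parameter values, every state can be reached from zero in $k$ steps. No fixed choice of values gives a smaller number. Let $\lambda$ be the corresponding number when the parameters may take new values at each step. Either number is infinite if no such $k$ exists.

**Corollary 5.1.** (a) All row and column minimal indices in the Kronecker form of a mixed pencil can be estimated to within a factor of three in deterministic polynomial time. The sum of each family can be found exactly.

(b) A dimensionally consistent mixed system has $\lambda\le\kappa\le\max\{3\lambda-3,1\}$.

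(c) For any mixed system with $\kappa$ finite, integer parameter values that give controllability index at most $\max\{3\kappa-3,1\}$ can be found in deterministic polynomial time.

**Proof.** (a) Apply Theorem 3.1 to the pencil and to its transpose.

(b) In the diagonal relaxation of $T_k$, block row $j\in[0..k]$ is

$$\xi_{j-1}-A_j\xi_j-B_ju_j .$$

Here $\xi_{-1}=\xi_k=0$, $u_k=0$, and $A_j,B_j$ use the $j^{th}$ copy of the parameters. Setting rows $k,\dots,1$ to zero determines $\xi_{k-1},\dots,\xi_0$ as successive states of the time-varying system started at zero. Row $0$ is then the negative of the state after $k$ steps. So the relaxation has full row rank exactly when every state is reachable in $k$ steps with varying parameters. In the same way $T_k$ has full row rank exactly when $k\ge\kappa$.

Clearly $\lambda\le\kappa$. If $\lambda$ is finite, Theorem 2.1(c) with $t=\lambda-1$ gives the upper bound.

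(c) $T_\kappa$ has full row rank, so its free relaxation does too. Also $\kappa\le L$. The proof of Theorem 4.1 shows that Theorem 2.1(c) holds for the point $a$ returned by *complete*. Apply it with $t=\kappa-1$. ∎

Part (b) can fail without dimensional consistency. If $A$ is the $2\times2$ identity and $B=(x_1,x_2)^{\mathsf T}$, then $\lambda=2$ but $\kappa$ is infinite. This is why the general algorithm uses free nullity. The exact sums in part (a) extend the computation of [IT15] to pencils that are not dimensionally consistent. The completion algorithm has a large exponent and is mainly of theoretical interest. The estimation algorithm for dimensionally consistent matrices needs only a routine for the rank of a mixed matrix.
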